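# Linear Speedup with Quantization in the Optimal Number of Rounds: A Spectral Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated optimization divides the sampling work among $M$ clients, but the clients must synchronize, and their messages must be short. For homogeneous strongly convex problems, the FedAQ algorithm of Youn, Kumar and Abernethy obtains a linear speedup from $\tilde{\mathcal O}(M^{1/3})$ quantized rounds. Accelerated minibatch methods use logarithmically many. We give an algorithm based on **S**earch, **A**cceleration and **Q**uantization (FedSAQ), together with matching lower bounds. For every fixed condition number, the optimal number of rounds is $\Theta(q+\mathcal K_M)$. Here $q$ is the variance parameter of the quantizer, and $\mathcal K_M\le\log M$ is an explicit entropy integral of the smoothness matrix. Under the assumptions of FedAQ this is $\Theta(q+d\log(1+\frac{\log M}{d}))$, uniformly in the dimension $d$. If the smoothness matrix has a decaying spectrum, the number of rounds is sublogarithmic in every dimension, and we find its leading constant. For eigenvalues $i^{-\alpha}$ in high dimension, the threshold is $\log M/(2\alpha\log\log M)$, whatever the fixed condition number and quantizer.

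## 1 Introduction

In federated learning, $M$ clients train one model through a server, and each client evaluates $T$ stochastic gradients. For a strongly convex objective, the best error one can hope for has order $1/(MT)$. This is called a *linear speedup*. Communication is the expensive resource, so we ask how many synchronization rounds $K$ a linear speedup requires when all uploads are quantized.

Without quantization, local SGD needs $\tilde{\mathcal O}(M)$ rounds (Khaled et al., 2020), and its accelerated version needs $\tilde{\mathcal O}(M^{1/3})$ (Yuan and Ma, 2020). Youn et al. (2022) kept the latter count under unbiased quantization. Their algorithm FedAQ has error $\tilde{\mathcal O}(\frac{1+q}{MT}+\frac{1+q}{TK^3})$.

Methods outside the federated averaging family depend more mildly on $M$. Accelerated minibatch SGD uses logarithmically many rounds (Ghadimi and Lan, 2013; Woodworth et al., 2021). The compressed method NEOLITHIC uses about $1+q$ times as many (He et al., 2023). In a batched query model with neither quantization nor local computation, Duchi et al. (2018) nearly reach the sequential rate in $\mathcal O(d\log\log n)$ rounds of $n$ queries. That bound helps only in very low dimension. Appendix A has more related work.

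| Algorithm | Quantized | Error | Rounds |
|---|---|---|---|
| Yuan and Ma (2020) | no | $\tilde{\mathcal O}(\frac1{MT})$ | $\tilde{\mathcal O}(M^{1/3})$ |
| FedAQ | yes | $\tilde{\mathcal O}(\frac{1+q}{MT})$ | $\tilde{\mathcal O}(M^{1/3})$ |
| Accelerated minibatch SGD | no | $\mathcal O(\frac1{MT})$ | $\mathcal O(\log M)$ |
| NEOLITHIC with minibatches | yes | $\tilde{\mathcal O}(\frac1{MT})$ | $\tilde{\mathcal O}((1+q)\log M)$ |
| **FedSAQ**, any spectrum | yes | $\mathcal O(\frac1{MT})$ | $\Theta(q+\mathcal K_M)$ |
| ⤷ assumptions of FedAQ | | | $\Theta(q+d\log(1+\frac{\log M}d))$ |
| ⤷ polynomial decay, $d\ge\log M$ | | | $\Theta(q+\frac{\log M}{\log\log M})$ |
| ⤷ exponential decay, $d\ge\log M$ | | | $\Theta(q+\sqrt{\log M})$ |

Table 1: Rounds for a linear speedup, for a fixed condition number and in the regime (3) below. The symbol $\Theta$ includes a lower bound for all algorithms.

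Our contributions are as follows.

1. **The optimal order.** FedSAQ removes the factor $1+q$ and all logarithms from the error of FedAQ, and it uses $\mathcal O(q+\mathcal K_M)$ rounds. No algorithm can use a smaller order of rounds. The constants do not depend on $M$, $q$, $d$ or the spectrum (Corollary 4.3).

2. **Sublogarithmic rounds in every dimension.** For fixed $q$, a trace bound on the smoothness matrix already gives $\mathcal O(\log M/\log\log M)$ rounds. This covers $\ell_2$-regularized logistic regression, the strongly convex benchmark of FedAQ.

3. **The leading constant.** For every fixed positive spectrum tending to zero, and $d\ge\log M$, linear speedup has a sharp threshold at $(1+o(1))\mathcal K_M$ rounds. The threshold depends on neither the condition number nor $q$ (Corollary 4.4).

## 2 Problem setup

All clients have access to the same objective:
$$\min_{w\in\mathbb R^d}F(w):=\mathbb E_{z\sim\mathcal D}[f(w;z)].$$
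There are $K$ rounds. In each round, every client makes up to $\tau$ sequential gradient queries, each with a fresh sample. It then uploads at most two vectors through a quantizer $Q$. (FedAQ uploads two, and FedSAQ uploads one.) The server replies with an exact broadcast, as in FedAQ. At the end the server outputs a point $\hat w$.

### 2.1 Assumptions

**Assumption 2.1.** Calls to $Q$ use independent randomness and satisfy $\mathbb E\,Q(x)=x$ and $\mathbb E\|Q(x)-x\|^2\le q\|x\|^2$.

**Assumption 2.2.** $F$ is differentiable and $\mu$-strongly convex.

**Assumption 2.3.** There are $L>\mu$ and a symmetric matrix $A$ with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_d\ge0$ such that, for all $w,u$,
$$F(w+u)\le F(w)+\langle\nabla F(w),u\rangle+\tfrac12u^\top\big(\mu I+(L-\mu)A\big)u .$$

**Assumption 2.4.** For all $w$, $\mathbb E\nabla f(w;z)=\nabla F(w)$ and $\mathbb E\|\nabla f(w;z)-\nabla F(w)\|^2\le\sigma^2$, where $\sigma>0$.

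For $A=I$, Assumption 2.3 is $L$-smoothness, and we recover the setting of FedAQ. Algorithms know $\mu,L,A,\sigma,q$, a starting point $w_0$, and a bound $\Delta\ge F(w_0)-F^*$.

### 2.2 Notation

Write $T=K\tau$ and $\kappa=L/\mu$. The minimizer is $w^*$, and $F^*=F(w^*)$. For $t\ge0$, let
$$H(t)=\sum_{i=1}^d(t+\log\lambda_i)_+ .$$
This is the usual volume estimate for the entropy, at resolution $e^{-t}$, of the ellipsoid with semi-axes $\lambda_i$. For $\ell\ge0$, let $t(\ell)$ be the solution of $H(t)+2t=\ell$. Define
$$\mathcal K(x)=\int_0^{x_+}\frac{d\ell}{1+2t(\ell)},\qquad \mathcal K_M=\mathcal K(\log M).$$
The function $H$ is convex, with $H(0)=0$ and $H(t)\ge t$. Hence $t(\cdot)$ is increasing and concave, with $0\le t(\ell)\le\ell/3$.

We write $H^{(n)}$ and $t^{(n)}$ for the same functions built from $\lambda_1,\dots,\lambda_n$ only. We set $t^{(n)}(\ell)=0$ for $\ell<0$.

## 3 FedSAQ algorithm

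FedSAQ has three phases. Appendix B specifies them in full.

### 3.1 Accelerated local training

Each client first optimizes alone. The server then estimates the mean of the local models from quantized differences. The mean is biased, but it fluctuates very little. The server therefore obtains a ball around $w^*$ whose radius is about the accuracy of a single client.

### 3.2 Quantized search

While the current error is large, evaluating one gradient with all $M$ clients gives more precision than is needed. We spread the clients over a net of points instead. The server selects the point with the smallest weighted gradient estimate and takes a gradient step of size $1/\mu$ from it. The net has to resolve only the directions in which $A$ is large. In the other directions $F$ is close to a known quadratic, and the gradient step corrects the error.

The following count explains $\mathcal K_M$. Suppose the squared error is $e^\ell$ times its target. Shrinking the distance by $e^{-t}$ takes about $e^{H(t)}$ points, with $Me^{2t-\ell}$ clients at each point. The $M$ clients suffice when $H(t)+2t\le\ell$. One round therefore lowers $\ell$ by about $2t(\ell)$.

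### 3.3 Accelerated refinement

The last phase runs accelerated minibatch steps at the server. Its later steps use larger batches and send each batch gradient several times. This removes the factor $1+q$ from the error.

## 4 Convergence analysis

Let $\Lambda=2+\mu\Delta\tau/\sigma^2$. The first phase takes $K_0+K_1$ rounds, where
$$K_0=1+\Big\lceil\frac{4\sqrt\kappa\lceil\log_2\Lambda\rceil}{\tau}\Big\rceil,\qquad K_1=\Big\lceil\frac{\log(\Lambda M)}{\log(1+M/q)}\Big\rceil,$$
and $K_1=1$ if $q=0$. For the search phase, put $c_1=2\log(1500\kappa^2)$ and $\varphi(t)=\min\{t,\log(1/\lambda_d)\}$. Define nonincreasing, nonnegative sequences $t_k$ and $\ell_k$ by
$$t_0=t(\log M),\qquad \ell_k=H(t_k)+2t_k+\varphi(t_k),\qquad \ell_{k+1}=\ell_k-(2t_k-c_1)_+ .\tag{1}$$

**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold, and let $K_2\ge0$ and $K_3\ge1$ be integers. After $K_0+K_1+K_2+K_3$ rounds, FedSAQ satisfies*
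$$\mathbb E[F(\hat w)-F^*]\le\frac{\sigma^2}{\mu M\tau}\left[\frac{96}{K_3}+\frac{14400\,q\sqrt\kappa}{K_3^2}+3200\,\kappa^3(1+q)\,e^{\ell_{K_2}}\,2^{-\frac{K_3}{24\sqrt\kappa(1+q/M)}}\right].\tag{2}$$

The lower bound follows almost the same recursion as (1).

**Theorem 4.2.** *Let $M\ge3$, $\Delta\ge\sigma^2/(\mu T)$ and $n=\min\{d,\lceil\log M\rceil\}$. There are $c_2,c_3>0$, depending only on $\kappa$, such that the following holds for every randomized algorithm.*

*(a) Put $m_0=\log M$ and $m_{k+1}=m_k-2t^{(n)}(m_k)-c_2$. Even if messages are unrestricted, some instance satisfying the assumptions has*
$$\mathbb E[F(\hat w)-F^*]\ge\frac{c_3e^{m_K}}{n^2}\cdot\frac{\sigma^2}{\mu MT}.$$

*(b) Some instance and quantizer satisfying the assumptions have*
$$\mathbb E[F(\hat w)-F^*]\ge\frac{3\sigma^2}{16\mu T}\min\Big\{1,\frac{1+q}{32KM}\Big\}.$$

To compare the two theorems, fix any $a\ge1$ and consider the regime
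$$M\ge3,\qquad 1\le\mu\Delta T/\sigma^2\le M^a.\tag{3}$$

**Corollary 4.3 (Optimal order).** *Assume (3).*

*(a) There is $C$, depending only on $a$, such that FedSAQ has error at most $200\sigma^2/(\mu MT)$ whenever*
$$T\ge C\sqrt\kappa\log M\qquad\text{and}\qquad K\ge C\sqrt\kappa\,\big(q+\mathcal K_M\log(2\kappa)\big).$$

*(b) For each $B\ge1$ there are $c>0$ and $M_0$, depending only on $\kappa,a,B$, such that the following holds for $M\ge M_0$. Any algorithm with worst-case error at most $B\sigma^2/(\mu MT)$ has $K\ge c(q+\mathcal K_M)$. Even error $(\log M)^a\sigma^2/(\mu MT)$ requires $K\ge c\mathcal K_M$.*

**Corollary 4.4 (Sharp threshold).** *Fix $\kappa,q,a$ and $\epsilon\in(0,1)$. Assume (3) and $\tau\ge\log M$. Consider either of the following cases.*

*(i) The eigenvalues are the first $d\ge\log M$ terms of a fixed positive sequence tending to zero. Put $K^*=\mathcal K_M$.*

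*(ii) $A=I$ and $d$ is fixed. Put $K^*=\log\log M/\log(1+2/d)$.*

*For all large $M$, if $K\ge(1+\epsilon)K^*$, then FedSAQ has error at most $300\sigma^2/(\epsilon\mu MT)$. If $K\le(1-\epsilon)K^*$, then every algorithm has worst-case error greater than $(\log M)^a\sigma^2/(\mu MT)$.*

Appendix E.3 evaluates the integral in four cases.

| Spectrum | $\mathcal K_M$ |
|---|---|
| $A=I$ | $\frac{d+2}2\log(1+\frac{2\log M}{d+2})$ |
| $\operatorname{tr}A\le r$, any $d$ | $\mathcal O\big(\log M/\log(2+\frac{\log M}r)\big)$ |
| $\lambda_i=i^{-\alpha}$, $d\ge\log M$ | $(1+o(1))\frac{\log M}{2\alpha\log\log M}$ |
| $\lambda_i=e^{-\alpha(i-1)}$, $d\ge\log M$ | $(1+o(1))\sqrt{\frac{\log M}{2\alpha}}$ |

**Remark 4.5.** Youn et al. bound the potential $F(w^{\rm ag})-F^*+\frac\mu6\|w-w^*\|^2$. With $w=w^{\rm ag}=\hat w$, this is at most $\frac43(F(\hat w)-F^*)$, so (2) controls it too. Theorem 4.1 does not require (3). A larger $T$ or $\Delta$ affects the round count only through the additive terms $K_0$ and $K_1$.

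**Remark 4.6.** Consider logistic regression with regularizer $\frac\mu2\|w\|^2$, features of norm at most one, and a known second-moment matrix $\Sigma$. Then $\nabla^2F\preceq\mu I+\Sigma/4$. Take $L=\mu+\frac14$, and let $A$ be $\Sigma$ with its top eigenvalue raised to one. Then $\operatorname{tr}A\le2$. For fixed $\mu$ and $q$, Corollary 4.3 gives $\mathcal O(\log M/\log\log M)$ rounds, independently of $d$.

## A Related works

Woodworth et al. (2021) determine the minimax error of convex optimization with intermittent communication in high dimension, up to a factor $\log^2M$. The differences studied here lie within such a factor. Spiridonoff et al. (2021) obtain a linear speedup from $\mathcal O(M)$ rounds independently of $T$. They also show that one round suffices as $T\to\infty$ for a fixed objective that is twice differentiable near its minimizer. Our bounds are uniform over the function class.

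The closest work in method is Duchi et al. (2018). The doubly logarithmic behaviour in fixed dimension, the ratio $d/(d+2)$ behind Corollary 4.4(ii), and the idea of hiding a minimizer in nested packings go back to their batched model. We add the spectral law with its leading constant, constants independent of the dimension, and quantized messages. Our lower bound also allows clients to adapt within a round.

Multistage zooming has a longer history in statistics (Tang et al., 2011; Belitser et al., 2012). For one-shot federated learning, Salehkaleybar et al. (2021) localize with local solutions and then select the grid point with the smallest estimated gradient. Safaryan et al. (2021) use smoothness matrices to design compressors.

The remaining tools are standard. The accelerated step and its potential are those of FedAC-I (Yuan and Ma, 2020), restarted as in Ghadimi and Lan (2013). Acceleration under multiplicative noise appears in Vaswani et al. (2019) and Li et al. (2020). Quantizing differences appears in Mishchenko et al. (2019), and spending several rounds on one gradient appears in He et al. (2023). The vector median of means is from Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

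## B Algorithm details

From here on we divide $f$ by $\mu$. Thus $\mu=1$ and $L=\kappa$, while $\sigma$ and $\Delta$ stand for $\sigma/\mu$ and $\Delta/\mu$. We use coordinates in which $A$ is diagonal, and we put
$$R=4\sigma/\sqrt\tau,\qquad W=5\kappa\sqrt{1+q}\,R,\qquad \gamma=\frac1{2\sqrt\kappa}.$$
A *stage* consists of $\lceil3\sqrt\kappa\rceil\le4\sqrt\kappa$ steps of the form
$$w^{\rm md}=\frac{\gamma w+w^{\rm ag}}{1+\gamma},\qquad w^{\rm ag}\leftarrow w^{\rm md}-\frac g{2\kappa},\qquad w\leftarrow(1-\gamma)w+\gamma w^{\rm md}-\gamma g,$$
where $g$ estimates $\nabla F(w^{\rm md})$.

### B.1 Local training

Each client $m$ starts at $w=w^{\rm ag}=w_0$. It runs stages $i=\lceil\log_2\Lambda\rceil,\dots,1$, with batches of size $\lceil2^{-i}\tau/(4\sqrt\kappa)\rceil$. Call its final iterate $w$ by the name $u_m$. This takes at most $\tau+4\sqrt\kappa\lceil\log_2\Lambda\rceil\le K_0\tau$ queries.

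The server starts at $v=w_0$ and repeats, for $K_1$ rounds,
$$v\leftarrow v+\frac1{M+q}\sum_{m=1}^MQ(u_m-v).$$
Call the result $v_0$. Let $\mathcal B$ be the closed Euclidean ball with center $v_0$ and radius $2R$.

### B.2 Search

For $k=0,\dots,K_2-1$, set $v_{k+1}=v_k$ if $2t_k\le c_1$. Otherwise let $t=t_k$ and define
$$S=\operatorname{diag}\big(\max\{\lambda_i,e^{-t}\}\big)^{1/2},\qquad \|x\|_t=\|S^{-1}x\|,$$
$$h^2=h_k^2=W^2e^{\ell_k}/M,\qquad V^2=W^2e^{\varphi(t)},\qquad\theta=30e^{-t}<1.$$
These definitions give
$$\|Sx\|\le\|x\|\le\|x\|_t\le e^{\varphi(t)/2}\|x\|,\qquad h^2=V^2e^{H(t)+2t}/M\le V^2.\tag{4}$$
Let $j\ge1$ be the number of eigenvalues $\lambda_i\ge\theta$. Let $P$ be the projection onto the first $j$ coordinates. The round has four steps.

1. **Nets.** Let $s$ range from $0$ to the first nonnegative integer with $2^sh\ge V$. Put $\delta_s=2^s\theta h$. By a fixed rule, choose a maximal subset $X_s$ of $\{x\in\mathcal B:\|x-v_k\|_t\le2^sh\}$ in which distinct points satisfy $\|PS(x-x')\|\ge\delta_s$.

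2. **Queries.** To each pair $(s,x)$ with $x\in X_s$, assign $2j+3$ groups of $\lceil324\cdot2^{-s}V^2/\delta_0^2\rceil$ clients. All groups are disjoint. Each client uploads $Q$ of the average of $\tau$ stochastic gradients at its point.

3. **Estimates.** For each pair, compute the $2j+3$ group means. Around each group mean, take the smallest $\|\cdot\|_t$-ball containing $j+2$ of them. Let $g_{s,x}$ be the group mean whose ball is smallest.

4. **Update.** Choose $(\hat s,\hat x)$ to minimize the score $\|Sg_{s,x}\|+2\kappa\delta_s$. Let $v_{k+1}$ be the $\|\cdot\|_t$-projection of $\hat x-g_{\hat s,\hat x}$ onto $\mathcal B$.

### B.3 Refinement

Start at $w=w^{\rm ag}=v_{K_2}$, with the error bound $\Delta'=800\kappa^3(1+q)e^{\ell_{K_2}}\sigma^2/(M\tau)$. Set
$$J=\Big\lfloor\frac{K_3}{24\sqrt\kappa(1+q/M)}\Big\rfloor,\qquad \varepsilon_f=2^{1-J}\Delta'+\frac{\sigma^2}{M\tau}\Big(\frac{96}{K_3}+\frac{14400q\sqrt\kappa}{K_3^2}\Big),$$
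$$y_i=\frac{2^{-i}\sigma^2}{M\tau\varepsilon_f},\qquad r_i=\Big\lceil\frac qM+\frac{4y_i}{\sqrt\kappa}+2\sqrt{\frac{qy_i}{\sqrt\kappa}}\Big\rceil .$$
The server runs stages $i=J,\dots,1$. In stage $i$, each step takes $2r_i$ rounds. Each client first averages $r_i\tau$ stochastic gradients at $w^{\rm md}$, and then uploads $r_i$ independent quantizations of that average. The estimate $g$ is the mean of all $Mr_i$ messages. The output is $\hat w=w^{\rm ag}$.

## C Missing proofs for the upper bound

### C.1 The accelerated phases

Let $\Psi=F(w^{\rm ag})-F^*+\frac12\|w-w^*\|^2$. When $w=w^{\rm ag}$, strong convexity gives $\Psi\le2(F(w)-F^*)$.

**Proposition C.1.** *Suppose each $g$ in a stage is conditionally unbiased, with conditional variance at most $\|\nabla F(w^{\rm md})\|^2+\sqrt\kappa\,\varepsilon/2$. If $\mathbb E\Psi\le\varepsilon$ before the stage, then $\mathbb E\Psi\le\varepsilon/2$ after it.*

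*Proof.* Condition on the past. Write $x=w^{\rm md}$ and $D=\nabla F(x)$, and mark updated quantities with $+$. Smoothness gives
$$\mathbb EF(w^{\rm ag}_+)\le F(x)-\frac{\|D\|^2}{2\kappa}+\frac{\mathbb E\|g\|^2}{8\kappa}.$$
Since $\gamma(w-x)=x-w^{\rm ag}$, convexity of the squared norm gives
$$\tfrac12\mathbb E\|w_+-w^*\|^2\le\tfrac{1-\gamma}2\|w-w^*\|^2+\tfrac\gamma2\|x-w^*\|^2-\gamma\langle D,x-w^*\rangle-(1-\gamma)\langle D,x-w^{\rm ag}\rangle+\frac{\mathbb E\|g\|^2}{8\kappa}.$$
We have $\langle D,x-w^*\rangle\ge F(x)-F^*+\frac12\|x-w^*\|^2$ and $\langle D,x-w^{\rm ag}\rangle\ge F(x)-F(w^{\rm ag})$. Adding the two displays therefore yields
$$\mathbb E\Psi_+\le(1-\gamma)\Psi-\frac{\|D\|^2}{2\kappa}+\frac{\mathbb E\|g\|^2}{4\kappa}\le(1-\gamma)\Psi+\frac{\gamma\varepsilon}4.$$
After the stage, $\mathbb E\Psi\le e^{-3/2}\varepsilon+\varepsilon/4\le\varepsilon/2$. ∎

**Lemma C.2.** *After local training,*
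$$\mathbb E\Big[\mathbf 1\{w^*\notin\mathcal B\}\max_{x\in\mathcal B}\|x-w^*\|^2\Big]\le3W^2/M.$$

*Proof.* Proposition C.1 applies to local stage $i$ with $\varepsilon=2^i\cdot8\sigma^2/\tau$. The initial value of $\varepsilon$ is at least $2\Delta$. Hence the $u_m$ are i.i.d. with $\mathbb E\|u_m-w^*\|^2\le R^2$.

Let $\bar u=\mathbb Eu_1$, $\hat u=\frac1M\sum_mu_m$ and $U=\frac1M\sum_m\|u_m-\hat u\|^2$. Then
$$\|\bar u-w^*\|\le R,\qquad\mathbb E\|\hat u-\bar u\|^2\le R^2/M,\qquad\mathbb EU\le R^2.$$
Put $\omega=q/(M+q)$. Given $v$ and the $u_m$, one averaging round satisfies
$$\mathbb E\|v_+-\hat u\|^2\le\omega^2\|v-\hat u\|^2+\omega(1-\omega)\big(\|v-\hat u\|^2+U\big)=\omega\|v-\hat u\|^2+\omega(1-\omega)U.$$
Also $\mathbb E\|w_0-\hat u\|^2\le4\Delta+2R^2\le\Lambda R^2$ and $\omega^{K_1}\le1/(\Lambda M)$. Thus $\mathbb E\|v_0-\hat u\|^2\le(1+q)R^2/M$, and so
$$\mathbb E\|v_0-\bar u\|^2\le4(1+q)R^2/M.$$
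If $\|v_0-w^*\|>2R$, then every $x\in\mathcal B$ satisfies $\|x-w^*\|\le2\|v_0-w^*\|\le4\|v_0-\bar u\|$. The expectation in the lemma is therefore at most $64(1+q)R^2/M\le3W^2/M$. ∎

**Lemma C.3.** *Start refinement from any point whose expected error is at most $\Delta'$. It uses at most $K_3$ rounds, and $\mathbb E[F(\hat w)-F^*]\le\varepsilon_f$.*

*Proof.* In stage $i$, the variance of $g$ is at most
$$\frac q{Mr_i}\|\nabla F(w^{\rm md})\|^2+\frac{\sigma^2}{M\tau}\Big(\frac1{r_i}+\frac q{r_i^2}\Big)\le\|\nabla F(w^{\rm md})\|^2+\frac{\sqrt\kappa}2\,2^i\varepsilon_f.$$
Initially $\mathbb E\Psi\le2\Delta'\le2^J\varepsilon_f$. Proposition C.1 now gives the error bound. The number of rounds is at most
$$8\sqrt\kappa\sum_{i=1}^Jr_i\le8\sqrt\kappa(1+q/M)J+32y_0+40\sqrt{qy_0\sqrt\kappa}.$$
By the definitions of $J$ and $\varepsilon_f$, each of the three terms is at most $K_3/3$. ∎

### C.2 Proof of Lemma C.4

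**Lemma C.4.** *A search round with $2t_k>c_1$ uses at most $M$ clients. If $w^*\in\mathcal B$, then, conditionally on the past,*
$$\mathbb E\|v_{k+1}-w^*\|_t^2\le500\kappa^4\theta^2\big(h^2+4\|v_k-w^*\|_t^2\big).$$

The proof uses three propositions. Write $G(x)=\|S\nabla F(x)\|$. The first proposition shows that $G$ controls the error of a unit gradient step.

**Proposition C.5.** *For every $x$,*
$$\|x-\nabla F(x)-w^*\|_t\le(\kappa-1)G(x),\qquad\kappa^{-1}G(x)\le\|S(x-w^*)\|\le\kappa G(x).$$

*Proof.* Let $u=x-w^*$ and $p=\nabla F(x)-u$. The function $\tilde F=F-\frac12\|\cdot\|^2$ is convex, and $p=\nabla\tilde F(x)-\nabla\tilde F(w^*)$. Since $A\preceq S^2$, the function $y\mapsto\tilde F(S^{-1}y)$ is $(\kappa-1)$-smooth. Cocoercivity of its gradient gives
$$\|S^{-1}p\|^2\le(\kappa-1)\langle p,u\rangle\le(\kappa-1)\langle p,u+p\rangle.$$
By Cauchy–Schwarz, $\|p\|_t\le(\kappa-1)\min\{\|Su\|,G(x)\}$. The claims follow from $x-\nabla F(x)-w^*=-p$, from $\|Sp\|\le\|p\|_t$, and from the triangle inequality. ∎

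**Proposition C.6.** *The round uses at most $M$ clients. If $w^*\in\mathcal B$, some pair $(s^\circ,x^\circ)$ satisfies*
$$\delta_{s^\circ}\le\theta\max\{h,2\|v_k-w^*\|_t\},\qquad G(x^\circ)\le3\kappa\delta_{s^\circ}.$$

*Proof.* The points $PS(x-v_k)$, for $x\in X_s$, are $\delta_s$-separated. They lie in the $j$-dimensional ellipsoid with semi-axes $2^sh\lambda_i\ge\delta_s$. The open balls of radius $\delta_s/2$ around them are disjoint and lie in $\frac32$ times that ellipsoid. Comparing volumes gives
$$|X_s|\le\prod_{i\le j}\frac{3\lambda_i}\theta\le10^{-j}e^{H(t)}.$$
Since $2^sh<2V$ and $\delta_0\le h\le V$, the group size is at least one before rounding. Rounding therefore at most doubles it. By (4), $\delta_0^2=900V^2e^{H(t)}/M$. Summing over $s$, the number of clients is at most
$$(2j+3)10^{-j}e^{H(t)}\cdot\frac{4\cdot324\,V^2}{\delta_0^2}=\frac{1296}{900}(2j+3)10^{-j}M\le M.$$

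Let $s^\circ$ be the least $s\ge0$ with $2^sh\ge\|v_k-w^*\|_t$. It is in range, because $\mathcal B$ has $\|\cdot\|_t$-diameter at most $V$. It satisfies the first inequality. By maximality, some $x^\circ\in X_{s^\circ}$ has $\|PS(x^\circ-w^*)\|<\delta_{s^\circ}$. For $i>j$ we have $S_{ii}^2<\theta$, so
$$\|(I-P)S(x^\circ-w^*)\|\le\theta\|x^\circ-w^*\|_t\le2\delta_{s^\circ}.$$
Proposition C.5 now gives $G(x^\circ)\le3\kappa\delta_{s^\circ}$. ∎

**Proposition C.7.** *Suppose $w^*\in\mathcal B$, and let $\xi_{s,x}=\|g_{s,x}-\nabla F(x)\|_t$. There is a random variable $Z\ge0$ with $\mathbb EZ^2\le\delta_0^2$ such that all pairs satisfy*
$$\xi_{s,x}\le\kappa\delta_s+\tfrac12G(x)+Z.$$

*Proof.* On $\mathcal B$ we have $\|\nabla F\|\le4\kappa R$. Each message is unbiased, with Euclidean variance at most $16q\kappa^2R^2+(1+q)\sigma^2/\tau\le W^2$. By (4), its variance in $\|\cdot\|_t$ is at most $V^2$. A group mean at level $s$ thus has variance at most $\eta_s^2:=2^{-s}\delta_s^2/324$.

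Suppose $j+2$ group means lie within $r/3$ of $\nabla F(x)$. Then the ball chosen in step 3 has radius at most $2r/3$ and contains one of them, so $\xi_{s,x}\le r$. Otherwise $j+2$ group means are farther away than $r/3$. Chebyshev's inequality and independence give
$$\mathbb P(\xi_{s,x}>r)\le2^{2j+3}\Big(\frac{9\eta_s^2}{r^2}\Big)^{j+2}\le\Big(\frac{2^{-s}\delta_s^2}{9r^2}\Big)^{j+2}.$$

Call a pair *bad* if $\xi_{s,x}>\kappa\delta_s+G(x)/2$. Let $Z$ be the largest $\xi_{s,x}$ over bad pairs, or zero if there are none. The stated inequality then holds for every pair.

A bad pair has $\xi_{s,x}\in(r,2r]$ for some $r=2^i\kappa\delta_s$ with $i\ge0$. It then has $G(x)<4r$, and hence $\|PS(x-w^*)\|<4\kappa r$. By volume, the number of points of $X_s$ with this last property is at most $(1+8\kappa r/\delta_s)^j\le(9r^2/\delta_s^2)^j$. Therefore
$$\mathbb EZ^2\le\sum_{s,i\ge0}4r^2\Big(\frac{9r^2}{\delta_s^2}\Big)^j\Big(\frac{2^{-s}\delta_s^2}{9r^2}\Big)^{j+2}\le\frac4{81}\sum_{s,i\ge0}2^{-s}4^{-i}\delta_0^2\le\delta_0^2.\qquad∎$$

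*Proof of Lemma C.4.* By Proposition C.7, the score of any pair lies between
$$\tfrac12G(x)+\kappa\delta_s-Z\qquad\text{and}\qquad\tfrac32G(x)+3\kappa\delta_s+Z.$$
Comparing the selected pair with $(s^\circ,x^\circ)$ gives $\frac12G(\hat x)+\kappa\delta_{\hat s}\le\frac{15}2\kappa\delta_{s^\circ}+2Z$. Projection onto $\mathcal B$ does not increase the distance to $w^*$. By Proposition C.5,
$$\|v_{k+1}-w^*\|_t\le(\kappa-1)G(\hat x)+\xi_{\hat s,\hat x}\le2\kappa\big(\tfrac12G(\hat x)+\kappa\delta_{\hat s}\big)+Z\le15\kappa^2\delta_{s^\circ}+5\kappa Z.$$
The expected square is at most $450\kappa^4\delta_{s^\circ}^2+50\kappa^2\delta_0^2\le500\kappa^4\delta_{s^\circ}^2$. Proposition C.6 completes the proof. ∎

### C.3 Proof of Theorem 4.1

Condition on the first phase, and suppose $w^*\in\mathcal B$. We show by induction that $\mathbb E\|v_k-w^*\|_{t_k}^2\le h_k^2=W^2e^{\ell_k}/M$.

For $k=0$, the left side is at most $4R^2e^{\varphi(t_0)}\le h_0^2$. A skipped round changes nothing. In any other round, Lemma C.4 gives
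$$\mathbb E\|v_{k+1}-w^*\|_{t_k}^2\le2500\cdot900\,\kappa^4e^{-2t_k}h_k^2=e^{c_1-2t_k}h_k^2=h_{k+1}^2.$$
Since $t_{k+1}\le t_k$, we have $\|\cdot\|_{t_{k+1}}\le\|\cdot\|_{t_k}$. This completes the induction.

The point $v_{K_2}$ always lies in $\mathcal B$. Adding the bound of Lemma C.2 gives, unconditionally,
$$\mathbb E\|v_{K_2}-w^*\|^2\le4W^2e^{\ell_{K_2}}/M.$$
By smoothness, $\mathbb E[F(v_{K_2})-F^*]\le\Delta'$. Lemma C.3 and the inequality $2^{1-\lfloor x\rfloor}\le4\cdot2^{-x}$ now give (2). ∎

## D Missing proofs for the lower bound

By translation, take $w_0=0$. Both constructions use losses $f(w;z)=F(w)+\langle z,w\rangle$ with Gaussian $z$.

### D.1 Proof of Theorem 4.2(a)

We work on the first $n$ coordinates, with $z\sim\mathcal N(0,\frac{\sigma^2}nI_n)$. On the other coordinates the objective is $\frac12\|\cdot\|^2$ and there is no noise. In this subsection, let $S=A^{1/2}$ and $D=I+\frac{\kappa-1}2A$ on $\mathbb R^n$.

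**Bumps.** Fix a smooth function $\chi$ that equals one on $(-\infty,\frac14]$ and zero on $[1,\infty)$. Put $\psi_b(y)=\langle b,y\rangle\chi(\|y\|^2)$. Differentiating shows that $\|\nabla\psi_b\|$ and $\|\nabla^2\psi_b\|_{\rm op}$ are at most $c_0\|b\|$, for an absolute constant $c_0\ge1$. Set
$$\nu=\frac{\min\{\kappa-1,1\}}{4c_0},\qquad c_2=2\log\frac{2\kappa}\nu,$$
$$r_1=\frac\sigma{n\sqrt T},\qquad\theta_k=e^{-t^{(n)}(m_{k-1})},\qquad r_{k+1}=\frac{\nu\theta_k}{2\kappa}r_k.$$
Then $r_{k+1}\le r_k/8$ and $Mr_{k+1}^2/r_1^2=e^{m_k}$.

**Packings.** For $k\le K$, let $\mathcal P_k$ be a maximal subset of the unit ball in which distinct points satisfy $\|A(b-b')\|\ge\theta_k$. Put $N_k=|\mathcal P_k|$. The balls of radius $\theta_k$ around the points $Ab$ cover the image of the unit ball under $A$. Compare volumes in the coordinates with $\lambda_i\ge\theta_k$. This gives
$$N_k\ge e^{H^{(n)}(\log(1/\theta_k))}\ge e^{m_{k-1}}\theta_k^2\ge64e^{m_k}.\tag{5}$$
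Let $\mathcal P_{K+1}=\{\pm e_1\}$.

**The objective.** Draw $b_k\in\mathcal P_k$ independently and uniformly. Start from $F_0(w)=\frac12w^\top Dw$ and $v_0=0$, and define
$$F_k(w)=F_{k-1}(w)-\nu r_k^2\,\psi_{b_k}\Big(\frac{S(w-v_{k-1})}{r_k}\Big),\qquad v_k=v_{k-1}+\nu r_kD^{-1}Sb_k.$$
Let $F=F_{K+1}$ and $U_k=\{w:\|S(w-v_{k-1})\|<r_k\}$.

**Proposition D.1.** *The function $F$ satisfies Assumptions 2.2 and 2.3. Its minimizer is $v_{K+1}$, and $F(0)-F^*\le\Delta$. For $1\le k\le K$,*
$$\|\nabla F(w)-\nabla F_k(w)\|\le r_{k+1}\mathbf 1\{w\in U_{k+1}\}.$$
*Given $b_1,\dots,b_{k-1}$, the $N_k$ possible sets $U_{k+1}$ are disjoint.*

*Proof.* Let $U_k'=\{w:\|S(w-v_{k-1})\|<r_k/2\}$. Since $\|S(v_k-v_{k-1})\|\le r_k/4$, we have $v_k\in U_k'$ and $U_{k+1}\subset U_k'$.

The $k$th bump is affine on $U_k'$ and vanishes with its derivatives outside $U_k$. So at most one bump has a nonzero Hessian at any point. That Hessian lies between $-\nu c_0A$ and $\nu c_0A$, and $\nu c_0\le(\kappa-1)/4$. Hence $I\preceq\nabla^2F\preceq I+(\kappa-1)A$.

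By induction, $\nabla F_k(w)=D(w-v_k)$ on $U_k'$. Thus $v_{K+1}$ minimizes $F$.

The gradient of the $i$th bump has norm at most $r_i/4$. Summing over $i>k$ proves the displayed bound. Summing over all $i$ gives $\|\nabla F(0)\|\le r_1$, so $F(0)-F^*\le r_1^2/2\le\Delta$.

Finally, $D$ is diagonal with $\|D\|\le\kappa$. Two choices of $b_k$ therefore give values of $Sv_k$ at distance at least $\nu r_k\theta_k/\kappa=2r_{k+1}$. This proves disjointness. ∎

We allow all parties to see all queries and answers at the end of every round. We also condition on the internal randomness of the algorithm and of the quantizer.

Let $\mathbb P$ be the joint law of $(b_1,\dots,b_{K+1})$ and the answers when the objective is $F$. Let $\tilde{\mathbb P}$ be the law when the queries of round $k$ are answered using $F_k$. The next proposition limits what a client gains by adapting within a round.

**Proposition D.2.** *Under $\tilde{\mathbb P}$, the expected number of round-$k$ queries that a given client makes in $U_{k+1}$ is at most $4n\tau/N_k$.*

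*Proof.* Condition on $b_1,\dots,b_{k-1}$ and on the earlier rounds. Under $\tilde{\mathbb P}$, the vector $b_k$ is still uniform.

Let $\mathbb P_b$ be the law of this client's answers in round $k$ when $b_k=b$. Let $\mathbb P_0$ be their law under $F_{k-1}$. The bump is linear in $b$, so $\nabla F_k(w)-\nabla F_{k-1}(w)=\Gamma(w)b$ for a matrix with $\|\Gamma(w)\|\le r_1$.

Under $\mathbb P_0$, let $x_s$ and $z_s$ denote the client's queries and noises. The Gaussian likelihood ratio satisfies
$$\frac{d\mathbb P_b}{d\mathbb P_0}\le e^{\langle b,Y\rangle},\qquad Y=\frac n{\sigma^2}\sum_s\Gamma(x_s)^\top z_s.$$
Since $\|b\|_1\le\sqrt n$, every such ratio is at most
$$\Xi=\sum_{i=1}^n\big(e^{\sqrt nY_i}+e^{-\sqrt nY_i}\big).$$
Each $Y_i$ is a sum of at most $T$ increments. Conditionally on the past, each increment is a centered Gaussian of variance at most $nr_1^2/\sigma^2=1/(nT)$. Hence $\mathbb E_0\Xi\le2ne^{1/2}\le4n$.

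Let $C_b$ count the queries in the set $U_{k+1}$ that belongs to $b$. Disjointness gives $\sum_bC_b\le\tau$. Therefore
$$\frac1{N_k}\sum_b\mathbb E_bC_b\le\frac1{N_k}\mathbb E_0\Big[\Xi\sum_bC_b\Big]\le\frac{4n\tau}{N_k}.\qquad∎$$

*Proof of Theorem 4.2(a).* Apply the chain rule for relative entropy, the two propositions and (5):
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\sum_{k=1}^KM\cdot\frac{4n\tau}{N_k}\cdot\frac{nr_{k+1}^2}{2\sigma^2}=\frac2K\sum_{k=1}^K\frac{e^{m_k}}{N_k}\le\frac1{32}.$$
By Pinsker's inequality, the total variation distance is at most $\frac18$.

Under $\tilde{\mathbb P}$, the vector $b_{K+1}$ is independent of $(\hat w,b_1,\dots,b_K)$. Its two values give minimizers at distance at least $2\nu r_{K+1}/\kappa$. So the event $\|\hat w-w^*\|\ge\nu r_{K+1}/\kappa$ has probability at least $\frac12$ under $\tilde{\mathbb P}$, and at least $\frac38$ under $\mathbb P$. Strong convexity gives
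$$\mathbb E[F(\hat w)-F^*]\ge\frac{3\nu^2}{16\kappa^2}r_{K+1}^2=\frac{3\nu^2}{16\kappa^2}\cdot\frac{\sigma^2e^{m_K}}{n^2MT}.$$
Average over the internal randomness. Some choice of $b_1,\dots,b_{K+1}$ then attains this bound. ∎

### D.2 Proof of Theorem 4.2(b)

Let $Q(x)=(1+q)x$ with probability $1/(1+q)$, and $Q(x)=0$ otherwise. This satisfies Assumption 2.1. Take $F_\pm(w)=\frac12\|w\mp re_1\|^2$, with $\mathcal N(0,\sigma^2)$ noise in the first coordinate, where
$$r^2=\frac{\sigma^2}T\min\Big\{1,\frac{1+q}{32KM}\Big\}.$$
The initial error is $r^2/2\le\Delta$. Each query is equivalent to one sample from $\mathcal N(\pm r,\sigma^2)$.

Call a client *heard* if at least one of its uploads is not erased. The erasure pattern can be drawn in advance, and the expected number of heard clients is at most $2KM/(1+q)$. Given this pattern and the internal randomness, $\hat w$ depends only on the samples of the heard clients.

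The relative entropy between the two laws of $\hat w$ is therefore at most $\frac{2KM}{1+q}\cdot\frac{2Tr^2}{\sigma^2}\le\frac18$. Their total variation distance is at most $\frac14$. For one of the two signs, $\|\hat w-w^*\|\ge r$ with probability at least $\frac38$. The expected error is then at least $3r^2/16$. ∎

## E Further analysis of the round complexity

We first record two estimates. The first concerns truncation of the spectrum:
$$t(\ell)\le t^{(n)}(\ell)\le t(\ell)+1\qquad\text{if }n=d\text{ or }n\ge\ell.\tag{6}$$
Indeed, if $n=d$ or $\lambda_ne^{t(\ell)}\le1$, truncation does not change $H(t(\ell))$. Otherwise $H^{(n)}(t(\ell)+1)\ge n\ge\ell$.

The second concerns the recursion (1). Put $x_k=H(t_k)+2t_k\le\log M$. Then $t_k=t(x_k)$ and $x_k\le\ell_k\le x_k+t_k\le\frac43x_k$. Concavity gives $t(\ell_k)\le(1+t_k/x_k)t_k$. Hence
$$\mathcal K(\ell_0)\le\mathcal K_M+\tfrac12,\qquad\mathcal K(\ell_k)-\mathcal K(\ell_{k+1})\ge\frac{2t_k-c_1}{1+2t_k(1+t_k/x_k)}.\tag{7}$$

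### E.1 Proof of Corollary 4.3

**(a)** Suppose first that $q\le\sqrt M$. By (3), $\Lambda\le M^{a+1}$. For large $C$, this gives $K_0\le2+K/8$ and $K_1\le2a+5$.

While $t_k\ge c_1$, the decrease in (7) is at least $\frac14$. So $K_2=\lceil4\mathcal K_M\rceil+2$ ensures $t_{K_2}<c_1$. It follows that $x_{K_2}\le(1+2c_1)\mathcal K(x_{K_2})$, and thus $\ell_{K_2}\le4c_1\mathcal K_M$.

For large $C$, the remaining rounds satisfy $K_3\ge K/2$. Put $y=K/\sqrt\kappa$, so that $y\ge1+q$. By (2), the error divided by $\sigma^2/(MT)$ is at most
$$192+57600\,q/y+3200\,\kappa^4y^2e^{4c_1\mathcal K_M}2^{-y/96}.$$
We have $c_1=\mathcal O(\log2\kappa)$, $\mathcal K_M\ge\frac12$ and $y\ge C(q+\mathcal K_M\log2\kappa)$. The expression is therefore at most $200$ for large $C$.

If $q>\sqrt M$, FedSAQ skips the first two phases. It runs refinement from $w_0$, with $\Delta'=\Delta$ and $K_3=K$. By Lemma C.3 and (3), the same ratio is at most
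$$96+14400\,q/y+4M^{a+1}2^{-y/(24(1+q/M))}.$$
Here $(1+q/M)\log M\le2q$, so this is also at most $200$ for large $C$.

**(b)** Put $\ell_*=(a+3)\log\log M$. For large $M$, Theorem 4.2(a) gives
$$\text{worst-case error}\le(\log M)^a\sigma^2/(MT)\quad\Longrightarrow\quad m_K\le\ell_*.\tag{8}$$
For $0\le m\le\log M$, we have $m-2t^{(n)}(m)\ge m/3$. On $[m/3,m]$, concavity gives $t(\cdot)\ge t(m)/3$. By (6),
$$\mathcal K(m)-\mathcal K\big(m-2t^{(n)}(m)\big)\le\frac{2t(m)+2}{1+2t(m)/3}\le3.$$
The function $\mathcal K$ is 1-Lipschitz, so each step lowers $\mathcal K(m_k)$ by at most $3+c_2$. Thus $m_K\le\ell_*$ implies
$$(3+c_2)K\ge\mathcal K_M-\mathcal K(\ell_*)=:E.$$
Since $t(\ell)\le\ell/3$, for large $M$ we have $E\ge\frac32\log\frac{3+2\log M}{3+2\ell_*}\ge\log\log M$. Therefore $\mathcal K_M\le E+\ell_*\le(a+4)E$. This proves $K\ge c\mathcal K_M$.

For large $M$ we have $B\le(\log M)^a$, so this bound also applies to error $B\sigma^2/(MT)$. When $M>16B/3$, Theorem 4.2(b) further forces $K\ge3(1+q)/(512B)$. Averaging the two lower bounds finishes the proof. ∎

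### E.2 Proof of Corollary 4.4

Here $K_0+K_1=\mathcal O(1)$ and $K^*\to\infty$. Take $K_2=\lceil(1+\epsilon/4)K^*\rceil$. If $K\ge(1+\epsilon)K^*$, then $K_3\ge\epsilon K/3$ for large $M$. Provided that $\ell_{K_2}=\mathcal O(1)$, inequality (2) bounds the error by $(288/\epsilon+o(1))\sigma^2/(MT)$.

In view of (8), it remains to prove two claims:
$$\ell_{K_2}=\mathcal O(1),\qquad\text{and}\qquad m_k>\ell_*\ \text{ for all }k\le(1-\epsilon)K^*.$$

**Case (i).** For the infinite sequence, $H(t)$ is finite and $H(t)/t\to\infty$. The corresponding function $t(\ell)$ therefore tends to infinity and is $o(\ell)$. By the argument for (6), keeping $d\ge\log M$ terms changes it by at most one on $[0,\log M]$. So for each $\zeta>0$ there is $\ell_\zeta$, independent of $M$ and $d$, with
$$1/\zeta\le t(\ell)\le\zeta\ell\qquad(\ell_\zeta\le\ell\le\log M).$$
Integrating the upper bound shows that $\mathcal K_M/\log\log M\to\infty$.

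While $x_k\ge\ell_\zeta$, the decrease in (7) is at least $(2-c_1\zeta)/(2+3\zeta)$. Choose $\zeta$ so that this is at least $1/(1+\epsilon/8)$. For large $M$, we then have $x_{K_2}<\ell_\zeta$. Hence $\ell_{K_2}\le\frac43\ell_\zeta$, which is the first claim.

While $m_k\ge\ell_\zeta$, inequality (6) gives
$$m_k-m_{k+1}\le(2+\mathcal O(\zeta))\,t(m_k)=\mathcal O(\zeta)\,m_k.$$
By concavity, $t(m_{k+1})\ge(1-\mathcal O(\zeta))t(m_k)$. Thus $\mathcal K(m_k)-\mathcal K(m_{k+1})\le1+\mathcal O(\zeta)$. For large $M$ we have $\ell_*\ge\ell_\zeta$, so reaching $m_k\le\ell_*$ takes at least $(\mathcal K_M-\ell_*)/(1+\mathcal O(\zeta))$ steps. Since $\ell_*=o(\mathcal K_M)$, the second claim follows by taking $\zeta$ small.

**Case (ii).** Here $\varphi=0$ and $t(\ell)=\ell/(d+2)$, and $n=d$ for large $M$. Put $\rho=d/(d+2)$. Induction gives
$$\ell_k\le\rho^k\log M+\tfrac{d+2}2c_1,\qquad m_k\ge\rho^k\log M-\tfrac{d+2}2c_2,$$
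where the second bound holds as long as its right side is nonnegative. For $k\ge K^*$ we have $\rho^k\log M\le1$. For $k\le(1-\epsilon)K^*$ we have $\rho^k\log M\ge(\log M)^\epsilon$. Both claims follow. ∎

### E.3 Evaluating the integral

If $A=I$, then $t(\ell)=\ell/(d+2)$, and the integral is elementary.

If $\operatorname{tr}A\le r$, then $H(t)+2t\le re^t+e^t\le2re^t$. Hence $t(\ell)\ge\log(\ell/2r)$. For $x\ge4r$, splitting the integral at $\sqrt{2rx}$ gives
$$\mathcal K(x)\le\sqrt{2rx}+\frac x{1+\log(x/2r)}=\mathcal O\Big(\frac x{\log(2+x/r)}\Big).$$
For $x<4r$, use $\mathcal K(x)\le x$.

For the two infinite sequences, use $H(t)=\int_0^t\#\{i:\lambda_i\ge e^{-u}\}\,du$.

- If $\lambda_i=i^{-\alpha}$, then $H(t)\sim\alpha e^{t/\alpha}$, so $t(\ell)\sim\alpha\log\ell$.
- If $\lambda_i=e^{-\alpha(i-1)}$, then $H(t)\sim t^2/(2\alpha)$, so $t(\ell)\sim\sqrt{2\alpha\ell}$.

By (6), truncation at $d\ge\log M$ does not affect these asymptotics on $[0,\log M]$. Integrating $1/(1+2t(\ell))$ gives the values in Section 4.

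## F Discussion

For a fixed condition number and in the regime (3), the cost of a linear speedup is the sum of a quantization term $q$ and a geometric term $\mathcal K_M$. Logarithmically many rounds are necessary when $A=I$ and $d\ge\log M$. For fixed $q$, any spectrum that decays to zero makes the cost sublogarithmic.

Three limitations remain. The bounds of Corollary 4.3 do not match when $\kappa$ grows with $M$. The search phase requires a known matrix $A$, although $A=I$ is always valid. Finally, its constants are large, and we have not optimized the cost of building the nets. The results describe scaling in $M$, and we make no empirical claim.
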